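# Which Random Units Stop Exploring? A Maximum Principle for Connectionist Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic unit trained by REINFORCE controls its own randomness, and one might expect gradient following to remove that randomness in the end. This article determines the units for which it does. Suppose the squashing function of a Bernoulli semilinear unit is a normal, Pearson type IV, or inverse gamma distribution function. Then, in every feedforward network and every immediate-reinforcement task, expected reinforcement has no local maximum at which the unit does better than a constant. For every other squashing function, including the logistic, a single unit with one input can have a strict false maximum at finite weights. The same division governs the algorithm. With output units from the three families, REINFORCE with suitably decreasing rates drives the time-averaged output variance to zero on almost every finite task. With any other smooth squashing function it can remain random forever. Corresponding classifications are given for location-scale units and exponential families.

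**Keywords.** Reinforcement learning, stochastic units, squashing functions, local maxima, maximum principle, Pearson distributions

## 1. Introduction

In the networks studied by Williams (1992), randomness serves only as a means of search. On an immediate-reinforcement task a random network is a mixture of deterministic ones, and some member of the mixture does at least as well. Each unit is also free to reduce its randomness. A Gaussian unit can shrink its standard deviation, and a Bernoulli unit can scale up its weights. Williams described this narrowing for the Gaussian unit, and conjectured that REINFORCE tends to end either at a local maximum of expected reinforcement or at some other point of zero variance.

This leaves open whether a local maximum can itself be random. Can a unit be stuck with randomness it does not need, because any small change makes performance worse? And does the answer depend on the kind of randomness?

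Two separate observations in Williams's paper suggest an approach. His Section 2 identifies a squashing function with the distribution of a noisy threshold. His Section 7.2 treats random number generators having a translation and a scaling parameter. Taken together, they show that every Bernoulli semilinear unit contains such a generator, with the bias acting as the translation and the size of the weights as the inverse scale. We use this to answer the question for all squashing functions. The probit and arctangent functions never create a strict local maximum, whatever the architecture and task, while the logistic function can.

The closest earlier result we know is that of Wang, Herbert, and Gao (2024), who used the heat equation to exclude strict local maxima of positive variance for a Gaussian policy at one fixed state. Convergence to deterministic behavior is known for softmax bandit algorithms, either with one parameter per action (Mei et al., 2024) or with linear features that preserve the ordering of the rewards (Lin et al., 2025). The results here allow hidden units and weights shared across inputs, and they assume nothing about the network's ability to represent a good solution. Their condition on the noise is also necessary.

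## 2. Networks of units with random thresholds

We consider a feedforward network facing an associative immediate-reinforcement task. On each trial an input $\mathbf x$ is drawn independently from a fixed distribution. The units in a designated set $O$ produce the output pattern $\mathbf y$, and the environment returns a bounded reinforcement $r$ whose distribution depends only on $(\mathbf x,\mathbf y)$. We call its mean $\rho(\mathbf x,\mathbf y)$ the *table* of the task. The performance measure is $J(\mathbf W)=E\{r\mid\mathbf W\}$, where $\mathbf W$ collects all the weights.

A Bernoulli semilinear unit $i$ has its own weight vector $\mathbf w^i$, which includes a bias $w_{i0}$ attached to the constant input 1. On receiving the pattern $\mathbf x^i$ it forms $s_i=\mathbf w^i\cdot\mathbf x^i$. It then emits $y_i=1$ with probability $p_i=f_i(s_i)$, and $y_i=0$ otherwise. By a *squashing function* we mean the distribution function of any nonconstant real random variable. Thus the unit draws a threshold $z_i$ from $f_i$ and fires when $z_i\le s_i$. The randomness of the output units is measured by

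$$v(\mathbf W)=\sum_{i\in O}v_i(\mathbf W),\qquad v_i(\mathbf W)=E\{p_i(1-p_i)\mid\mathbf W\}.$$

Fix $\mathbf W$, and let $R_i(\zeta)$ be the expected reinforcement when the threshold of unit $i$ is frozen at $\zeta$. Now subtract $\mu$ from the unit's bias and divide all its weights by $\sigma>0$. The unit then fires when $\mu+\sigma z_i\le s_i$, so the expected reinforcement becomes

$$U(\mu,\sigma)=E\{R(\mu+\sigma z)\},\tag{1}$$

with $R=R_i$ and $z=z_i$. The task and the rest of the network enter only through the bounded function $R$.

Let $\mathcal P$ be the class of distribution functions of variables $a+cz$, where $c\ne0$ and $z$ has a density proportional to one of

$$\text{(N)}\ \ e^{-z^2/2},\qquad \text{(IV)}\ \ \frac{e^{\kappa\arctan z}}{(1+z^2)^{(\nu+1)/2}},\qquad \text{(V)}\ \ z^{-\nu-1}e^{-1/z}\ \ (z>0),$$

with $\nu>0$ and $\kappa$ real. These are the normal, Pearson type IV, and inverse gamma (Pearson type V) laws. Type IV includes the Student laws, so $\mathcal P$ contains

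$$\frac12+\frac{\arctan s}{\pi}\qquad\text{and}\qquad\frac12+\frac{s}{2\sqrt{1+s^2}}.$$

It does not contain the logistic, Gumbel, Laplace, or uniform distribution functions.

Finally, a *trap* is a point near which $J$ is twice continuously differentiable and at which it has zero gradient and a negative definite Hessian. A trap is *false* if its value is less than $\sup J$. Traps persist under perturbations of $J$ that are small together with their first two derivatives.

## 3. False maxima at finite weights

In this section the units other than those named may be of any kind, deterministic or stochastic.

**Theorem 1.**

(a) Suppose $f_i\in\mathcal P$. For any network and task, if $J$ has a local maximum with respect to $\mathbf w^i$ at $\mathbf W$, then $R_i(z_i)=J(\mathbf W)$ with probability 1. In particular, the maximum is not strict, and unit $i$ can be replaced by a constant without changing $J$.

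(b) Suppose $f\notin\mathcal P$. For a single unit with squashing function $f$, a bias, and one real input, there is a task having a false trap at which $v>0$. If $f$ has bounded derivatives of all orders, the input can be taken to have finitely many values.

**Corollary 1.** Suppose every output unit has a squashing function of type N or IV. At any local maximum $\mathbf W$ of $J$, every constant output pattern earns expected reinforcement $J(\mathbf W)$. Hence, if some two constant patterns earn different amounts, $J$ has no local maximum at all.

The proofs are in Appendix A. For the laws in $\mathcal P$, every function (1) satisfies an elliptic or parabolic equation and therefore a maximum principle. For the arctangent unit this is Laplace's equation. Conversely, a separation argument shows that such an equation is the only possible obstacle to a trap, and the equation determines the law.

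As an illustration of (b), consider a Bernoulli-logistic unit with $s=w_0+w_1x$ and $x$ uniform on $\{\pm1,\pm2,\pm3\}$. Let $\rho(x,y)=m(x)y$, where $m$ is odd and

$$m(1)=108,\qquad m(2)=-225,\qquad m(3)=196.$$

At $(w_0,w_1)=(0,\ln3)$ the firing probabilities for $x=1,2,3$ are $3/4$, $9/10$, and $27/28$. Using $f'=f(1-f)$ and $f''=f'(1-2f)$, we find

$$\nabla J=0,\qquad\nabla^2J=-\frac{9}{140}\begin{pmatrix}1&0\\0&9\end{pmatrix}.$$

Here $J=56/6$, whereas firing only on $x=3$ earns $196/6$. Moreover, the gradient flow from zero weights runs into this trap.¹ A probit unit on the same task has no local maximum. Theorem 1 excludes the points with $w_1\neq0$, and the gradient is nonzero when $w_1=0$.

## 4. Limiting behavior of REINFORCE

The absence of local maxima does not by itself say what the algorithm does. REINFORCE might linger at a saddle point. Its weights might also diverge while some inputs remain on a decision boundary, so that it stays random. We now deal with both possibilities.

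Call a squashing function *smooth* if it has bounded derivatives of all orders. The logistic function and all members of $\mathcal P$ are smooth. Throughout this section the input takes finitely many values, and every unit is Bernoulli semilinear with a smooth squashing function. A table is then a finite vector, and "almost every" refers to Lebesgue measure.

**Theorem 2.** Suppose every output unit has its squashing function in $\mathcal P$. For almost every table, the Hessian of $J$ has a positive eigenvalue at every stationary point with $v>0$.

The algorithm we consider is

$$\Delta w_{ij}=\alpha_t(r-b_t)e_{ij}.\tag{2}$$

Here $e_{ij}$ is the characteristic eligibility, the derivative with respect to $w_{ij}$ of the log probability of the output chosen by unit $i$. The rates $\alpha_t\in(0,1]$ are deterministic and nonincreasing, and the baseline $b_t$ is any function of the earlier trials. We assume that for some constants $B,\beta>0$,

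$$|r|,|b_t|\le B,\qquad E\{(r-b_t)^2\mid\text{earlier trials},\mathbf x,\mathbf y\}\ge\beta.\tag{3}$$

The second condition holds if $b_t=0$ and $r$ is bounded away from zero. It also holds for any baseline, including reinforcement comparison, if $r$ has positive variance for each $(\mathbf x,\mathbf y)$. No noise is added to (2), and the weights are not constrained.

**Theorem 3.**

(a) Suppose every output unit has its squashing function in $\mathcal P$. For almost every table and every $\delta>0$ there is a constant $C$ such that, for all $T$,

$$\sum_{t=1}^T\alpha_t^{3/2}\,Pr\{v(\mathbf W_t)\ge\delta\}\le C\Big(1+\sum_{t=1}^T\alpha_t^2\Big).\tag{4}$$

The constant depends only on the network, the input distribution, the table, $\delta$, $B$, and $\beta$.

(b) Suppose $f$ is smooth and $f\notin\mathcal P$. For a single unit with a suitable finite input distribution, there is a nonempty open set of tables with the following property. There is a ball, centered at a false trap $\mathbf W^*$, on which $v$ is bounded away from zero and for which

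$$Pr\{\mathbf W_t\text{ ever leaves the ball}\}\le C\Big(|\mathbf W_1-\mathbf W^*|^2+\sum_t\alpha_t^2\Big).$$

If $0<f<1$, the rate is a constant $\alpha$, and $\mathbf W_1$ lies in the concentric ball of half the radius, then for some $c>0$ the probability of leaving within $e^{c/\alpha}$ trials tends to zero with $\alpha$.

Theorems 2 and 3 are proved in Appendix B. Two choices of rate show what Theorem 3 means.

First let the rate be a constant $\alpha$. Once $T\ge\alpha^{-3/2}$, inequality (4) bounds the expected fraction of trials with $v\ge\delta$ by $2C\sqrt\alpha$, uniformly in the initial weights. A logistic unit, in contrast, can stay random for a time exponential in $1/\alpha$.

Next let $\alpha_t=\alpha t^{-\gamma}$ with $1/2<\gamma\le2/3$. By (4), the sum of $1/t$ over the trials with $v\ge\delta$ is finite with probability 1. By Kronecker's lemma those trials have density zero. Since $\delta$ is arbitrary,

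$$\frac1T\sum_{t=1}^Tv(\mathbf W_t)\to0\quad\text{with probability }1.\tag{5}$$

In case (b), statement (5) fails when $\alpha$ is small and $\mathbf W_1$ is near the trap. Thus, *among smooth squashing functions, $\mathcal P$ consists of exactly those whose use in the output units guarantees (5) on almost every task.*

The hidden units may remain logistic in part (a). The proof also shows that any table can be made to qualify by adding $\sum_{i\in O}\lambda_iy_i$, for almost every choice of the $\lambda_i$, however small. If every unit has its squashing function in $\mathcal P$ and is charged such a firing cost, we may take $O$ to be the whole network. Then (5) says that the whole network becomes deterministic in time average, since the probability that any unit departs from its more likely output is at most $2v$.

## 5. Units with multiparameter distributions

Williams proposed multiparameter distributions as a way for a unit to control how widely it explores. Define a *location-scale unit* by $y_i=s_i+\sigma_iz_i$, where $\sigma_i>0$ is adaptable and $z_i$ has a fixed nondegenerate distribution function $f_i$. Let $R_i(\zeta)$ again be the expected reinforcement given $z_i=\zeta$.

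**Theorem 4.** If $f_i\in\mathcal P$, then in any feedforward network and task, $R_i(z_i)=J(\mathbf W)$ with probability 1 at any local maximum with respect to $(w_{i0},\sigma_i)$. If $f_i\notin\mathcal P$, then a single such unit with only a bias input has a false trap for some infinitely differentiable reinforcement function of compact support.

For exponential families there is a geometric criterion.

**Proposition 1.** Let a unit without input have mass or density function $g(y,\theta)=\exp[\theta\cdot\mathbf T(y)+D(\theta)+S(y)]$, with $\theta$ interior to the natural parameter set. No bounded reinforcement function has a trap at $\theta$ if and only if

$$\mathbf T^{\mathrm T}A\mathbf T+\mathbf l\cdot\mathbf T+c=0\quad\text{with probability }1\tag{6}$$

for some nonzero positive semidefinite matrix $A$, vector $\mathbf l$, and number $c$.

Condition (6) does not involve $\theta$. It holds for the categorical and von Mises families, and for the normal family, whose statistic $(y,y^2)$ lies on a parabola. It fails for the Poisson, exponential, gamma, and beta families. In particular, every parameter setting of a beta policy (Chou, Maturana, & Scherer, 2017) is a trap for some task.

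Even a Gaussian unit can lose its protection when $\sigma$ depends on the input. If $\sigma_i=\mathbf w'\cdot\mathbf x^i$ is a second weighted sum of the same inputs, the substitution $(\mathbf w^i,\mathbf w')\mapsto(\mathbf w^i+\mu\mathbf w',\sigma\mathbf w')$ still produces (1), and there are no traps. The situation is different when the weighted sum gives $\ln\sigma$.

**Proposition 2.** Let a Gaussian unit have $\mu=w_0+w_1x$ and $\ln\sigma=w_0'+w_1'x$, where $x$ takes five distinct values. Every weight setting with $w_1'\ne0$ is a trap for some bounded reinforcement function.

Theorem 4 is proved in Appendix A and the two propositions in Appendix C.

## 6. Related results and other issues

### 6.1. Sources of the ideas

The laws in $\mathcal P$ are among the stationary laws of the Pearson diffusions (Wong, 1964). The inverse gamma law also arises as a Brownian perpetuity (Dufresne, 1990), and type IV as the hitting law of a drifting Brownian motion on the hyperbolic plane (Baldi et al., 2001). The differential equations in Lemma 1 are therefore known. Characterizing a smoothing kernel by its effect on extrema is a theme of scale-space theory (Babaud et al., 1986; Lindeberg, 1990), where a different requirement singles out the Gaussian.

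Multiple local optima are known for single neurons under squared error (Auer, Herbster, & Warmuth, 1996) and for the expected reward of softmax policies (Chen et al., 2019). Phansalkar and Thathachar (1995) showed that the weights in REINFORCE can be unbounded. For units of type N or IV, (5) makes unboundedness the generic outcome.

That noise carries stochastic approximation away from saddles was shown by Pemantle (1990) and, in finite time, by Ge et al. (2015). Daneshmand et al. (2018) observed that noise along an unstable direction suffices. Such results take the saddle and noise properties as hypotheses. Here both are derived from the form of the unit, uniformly over an unbounded weight space.

### 6.2. Depth of the logistic traps

The logistic function is uniformly within $0.01$ of a rescaled normal distribution function (Haley, 1952). If $0\le r\le1$, exchanging the two in one unit changes $J$ by at most $0.01$. By Theorem 1, a probit unit attains its maximum over any compact set of its weights on the boundary of that set. A logistic unit can therefore beat the whole boundary by at most $0.02$. Its traps are shallow, and they matter chiefly when the learning rate is small.

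### 6.3. Limits of the analysis

None of these results asserts global optimality, since the deterministic behavior approached may be inferior. Statement (5) concerns time averages, and we have not proved that $v(\mathbf W_t)\to0$.

The restriction to immediate reinforcement is essential. If a unit sees the same input twice in an episode and is rewarded for giving two different outputs, then $J=2p(1-p)$, and randomness is optimal.

## 7. Conclusion

Whether a random unit can be trapped in its own exploration is decided by the shape of its noise. Exactly three families of distributions exclude this in every feedforward network and immediate-reinforcement task. Among smooth squashing functions, the same three guarantee that REINFORCE removes the output variance in time average on almost every finite task. Of the two standard units in Williams's paper, the Gaussian unit belongs to these families and the Bernoulli-logistic unit does not.

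## Notes

1. By symmetry the flow stays on $w_0=0$. There $\partial J/\partial w_1$ has the sign of $(3q-5)(48q^3-68q^2-36q+15)$, where $q=\cosh w_1$. The cubic is convex on $[1,5/3]$ and negative at both ends, so the derivative is positive for $0\le w_1<\ln3$.

## Appendix A

This appendix proves Theorems 1 and 4 and Corollary 1. We use three classical results about equations in two variables having smooth coefficients and no zeroth-order term. The first two are the strong maximum principles (Protter & Weinberger, 1967, Chapters 2 and 3).

- A solution of an elliptic equation is constant near any local maximum.
- A solution of $aU_{xx}+bU_x=U_t$, with $a>0$, that has a local maximum at $(x_0,t_0)$ is constant on a segment of the line $t=t_0$ around that point.
- Solutions of elliptic equations with analytic coefficients are analytic.

### A.1. Results for translation and scale

**Fact 1.** Let $\mathcal V$ be a vector space of functions that are twice continuously differentiable near a point $\theta$. No member of $\mathcal V$ has a trap at $\theta$ if and only if there are a nonzero positive semidefinite $A$ and a vector $\mathbf l$ such that

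$$\operatorname{tr}(A\nabla^2J(\theta))+\mathbf l\cdot\nabla J(\theta)=0\quad\text{for all }J\in\mathcal V.$$

*Proof.* Such a relation plainly excludes a trap. Conversely, the Hessians at $\theta$ of the members with $\nabla J(\theta)=0$ form a subspace of the symmetric matrices. If it misses the open cone of negative definite matrices, separation gives a nonzero positive semidefinite $A$ orthogonal to it. The functional $J\mapsto\operatorname{tr}(A\nabla^2J(\theta))$ then vanishes whenever $\nabla J(\theta)$ does, so it is a linear combination of the components of $\nabla J(\theta)$. ∎

**Fact 2.** A nondegenerate law $\psi$ belongs to $\mathcal P$ if and only if there are a polynomial $Q\ge0$ of degree at most 2, not identically zero, and an affine function $\ell$ such that

$$E\{Q(z)h''(z)+\ell(z)h'(z)\}=0\quad\text{for all }h\in C_c^\infty(\mathbb R).\tag{7}$$

In that case $(Q\psi)'=\ell\psi$.

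*Proof.* Both properties are invariant under affine changes of $z$. The densities N, IV, and V satisfy $(Q\psi)'=\ell\psi$ with $(Q,\ell)$ equal, respectively, to

$$(1,\,-z),\qquad(1+z^2,\ \kappa+(1-\nu)z),\qquad(z^2,\ 1+(1-\nu)z),\tag{8}$$

and integration by parts gives (7).

Conversely, (7) says that the generalized function $\ell\psi-(Q\psi)'$ has derivative zero, so it is a constant $K$. Test it against $L^{-1}\chi(z/L)$, where $\chi\in C_c^\infty$ has integral 1. This gives

$$K=E\{L^{-1}\ell(z)\chi(z/L)+L^{-2}Q(z)\chi'(z/L)\}.$$

The integrand is bounded uniformly in $L\ge1$ and tends to zero pointwise as $L\to\infty$. Hence $K=0$. On any interval where $Q>0$, the law therefore has a density of the form $CQ^{-1}\exp\int\ell/Q$.

After an affine change of variable and multiplication by a positive constant, $Q$ is $1$, $1+z^2$, or $z^2$. In the first two cases integrability gives N and IV.

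In the third case write $\ell=l_0+l_1z$. The densities on the two open half-lines are $C_\pm|z|^{l_1-2}e^{-l_0/z}$. Since the law is nondegenerate, we may assume after a reflection that $C_+>0$. Integrability at infinity forces $l_1<1$. Integrability at zero then forces $l_0>0$ and $C_-=0$. Now $Q\psi$ is a smooth function, so $\ell\psi=(Q\psi)'$ has no atom. Since $l_0\neq0$, neither has $\psi$. Rescaling gives V. ∎

**Lemma 1.** Let the law of $z$ belong to $\mathcal P$, and let $R$ be bounded and measurable. If the function $U$ of (1) has a local maximum at $(\mu_0,\sigma_0)$, then $R(\mu_0+\sigma_0z)$ is constant with probability 1.

*Proof.* By affine changes of variable we may assume that $(\mu_0,\sigma_0)=(0,1)$ and that $z$ has one of the three standard densities. Subtract a constant from $R$ so that $U(0,1)=0$.

For $R\in C_c^\infty$, applying (7) and (8) to $h(z)=R(\mu+\sigma z)$ gives

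$$\begin{aligned}
\text{(N)}\quad&\sigma U_{\mu\mu}-U_\sigma=0,\\
\text{(IV)}\quad&\sigma(U_{\mu\mu}+U_{\sigma\sigma})+\kappa U_\mu+(1-\nu)U_\sigma=0,\\
\text{(V)}\quad&\sigma U_{\sigma\sigma}+U_\mu+(1-\nu)U_\sigma=0.
\end{aligned}$$

The kernel $\sigma^{-1}\psi((y-\mu)/\sigma)$ therefore satisfies the same equation for each $y$. Each of its derivatives in $(\mu,\sigma)$ is $O((1+|y|)^{-1-\nu})$, locally uniformly in $(\mu,\sigma)$, where any $\nu>0$ serves in case N. Thus $U$ is smooth and satisfies the equation for every bounded measurable $R$.

In case N, the parabolic principle gives $U(\mu,1)=0$ for small $\mu$. The Laplace transform $\int R(y)e^{-y^2/2}e^{\mu y}dy$ then vanishes on an interval, so $R=0$ almost everywhere.

In case IV, $U$ vanishes near $(0,1)$, and hence everywhere by analyticity. Since $U(\cdot,\sigma)\to R$ locally in $L^1$ as $\sigma\to0$, again $R=0$ almost everywhere.

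In case V the equation is parabolic with $-\mu$ as time, so $U(0,\sigma)=0$ for $\sigma$ near 1. That is,

$$\int_0^\infty R(y)y^{-\nu-1}e^{-\sigma/y}\,dy=0$$

on an interval of $\sigma$. This is a Laplace transform in the variable $1/y$, so $R=0$ almost everywhere on $(0,\infty)$. ∎

**Lemma 2.** If the law of $z$ is nondegenerate and not in $\mathcal P$, then $U$ has a false trap for some $R\in C_c^\infty$.

*Proof.* For $R\in C_c^\infty$ we may differentiate (1) under the expectation without any moment assumption, because locally in $(\mu,\sigma)$ only a bounded range of $z$ contributes. Suppose no such $R$ gives a trap at $(0,1)$. Then Fact 1 yields (7) with $Q(z)=(1,z)A(1,z)^{\mathrm T}$ and $\ell(z)=\mathbf l\cdot(1,z)$, contrary to Fact 2. So some $R$ gives a trap there.

To make the trap false, add $M\chi(y/L)$ to $R(y)$, where $M>\sup|R|$ and $\chi\in C_c^\infty((1,2))$ has maximum 1. Near $(0,1)$ this changes $U$ and its first two derivatives by $O(Pr\{z\ge L/2\})$. For large $L$ a trap therefore persists, with value less than $M$. Letting $\sigma\to0$ shows that $\sup U\ge M$. ∎

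### A.2. Results for networks

*Proof of Theorem 1.* (a) The function (1) has a local maximum at $(0,1)$, so Lemma 1 gives $R_i(z_i)=J(\mathbf W)$ with probability 1. The density of $z_i$ is positive exactly on a line or an open half-line. Shifting the threshold by any amount toward an unbounded end of that set therefore leaves $J$ unchanged. In the limit the unit is constant, and bounded convergence gives the last assertion.

(b) Take $R$ from Lemma 2. Let $x$ be uniform on an interval $[-L,L]$ containing the support of $R$, and let $\rho(x,y)=-2LR'(x)y$. For $w_1>0$ put $\mu=-w_0/w_1$ and $\sigma=1/w_1$. The unit fires when $x\ge\mu+\sigma z$, so

$$J(w_0,w_1)=-\int R'(x)f(w_0+w_1x)\,dx=U(\mu,\sigma).$$

The change of coordinates is a diffeomorphism, so $J$ has a false trap. For large $L$ we have $v>0$ there, since $0<f<1$ on some interval.

If $f$ has bounded derivatives, the Riemann sums for $J$ and $v$ converge locally uniformly together with their first two derivatives. A sufficiently fine finite grid of inputs thus retains the false trap and the inequality $v>0$. ∎

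*Proof of Corollary 1.* Give each output unit its own pair $(\mu_i,\sigma_i)$. As a function of any one pair, $J$ has the form (1). For types N and IV, Lemma 1 shows that such a function is constant on the entire half-plane once it has a local maximum.

Choose a product of open neighborhoods on which $J\le J(\mathbf W)$. Varying one pair at a time shows that $J=J(\mathbf W)$ throughout this product. Doing so again extends the equality to the product of the half-planes. Letting each $\mu_i$ tend to $+\infty$ or $-\infty$ produces any desired constant pattern. ∎

*Proof of Theorem 4.* Replacing $(w_{i0},\sigma_i)$ by $(w_{i0}+\mu\sigma_i,\sigma\sigma_i)$ has the effect of replacing $z_i$ by $\mu+\sigma z_i$. The two assertions now follow from Lemmas 1 and 2. ∎

## Appendix B

This appendix proves Theorems 2 and 3 under the assumptions of Section 4. Write $H=\nabla^2J$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemmas 3 to 5, every output unit has its squashing function in $\mathcal P$.

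Each unit $j$ has a finite set $X_j$ of possible input patterns. A *clamped version* of the network is obtained by forcing the outputs of some units to 0 or 1 on some of their patterns. There are finitely many clamped versions, and the network itself is one of them. They will describe its behavior at infinite weights.

A *configuration* $\omega$ lists the external input and the outputs of all units. Its probability $G_\omega(\mathbf W)$ is a polynomial in the quantities $f_j(\mathbf w^j\cdot\mathbf x)$, so $G_\omega$ and $J$ have bounded derivatives of all orders.

### B.1. Results for stationary points

**Lemma 3.** For almost every table, no clamped version has a point at which $v>0$, $\nabla J=0$, and $H$ is negative semidefinite.

*Proof.* Fix a clamped version and an output unit $i$. It suffices to treat points with $v_i>0$. We have

$$J=J_0+\sum_{\mathbf x}D_{\mathbf x}\,f_i(\mathbf w^i\cdot\mathbf x),$$

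where the sum is over the unclamped patterns in $X_i$, and $J_0$ and $D_{\mathbf x}$ do not depend on $\mathbf w^i$.

Take $Q$ and $\ell$ for $f_i$ from Fact 2. By (8) we can write $Q=a_1^2+a_2^2$, with $a_1,a_2$ affine and $a_1>0$ wherever $f_i'>0$. Setting $a_3=Q'-\ell$ gives

$$(a_1^2+a_2^2)f_i''+a_3f_i'=0.$$

To an affine function $a(s)=k_0+k_1s$ associate a vector field $\mathbf a(\mathbf W)$ as follows. In the coordinates of unit $i$ it is $k_1\mathbf w^i$ with $k_0$ added to the bias coordinate, and elsewhere it is zero. The derivative of $s_i$ along $\mathbf a$ is then $a(s_i)$. Consequently, for every table,

$$\mathbf a_1^{\mathrm T}H\mathbf a_1+\mathbf a_2^{\mathrm T}H\mathbf a_2+\mathbf a_3\cdot\nabla J=0.\tag{9}$$

If $\nabla J=0$ and $H$ is negative semidefinite, (9) forces $H\mathbf a_1=0$.

Now add $\lambda y_i$ to a fixed table. This replaces $J$ by $J_\lambda=J+\lambda P$, where $P=Pr\{y_i=1\}$. Since $f_i'>0$ exactly where $0<f_i<1$, we have $\mathbf a_1\cdot\nabla P>0$ on the open set $\{v_i>0\}$. On this set define the infinitely differentiable function

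$$\Lambda=-\frac{\mathbf a_1\cdot\nabla J}{\mathbf a_1\cdot\nabla P},\qquad\text{so that}\qquad\lambda-\Lambda=\frac{\mathbf a_1\cdot\nabla J_\lambda}{\mathbf a_1\cdot\nabla P}.$$

Consider a stationary point of $J_\lambda$ with negative semidefinite Hessian. The last numerator vanishes there. So does its gradient, which is $\nabla^2J_\lambda\,\mathbf a_1+(D\mathbf a_1)^{\mathrm T}\nabla J_\lambda$. Hence $\Lambda=\lambda$ and $\nabla\Lambda=0$ at that point.

By Sard's theorem the critical values of $\Lambda$ have measure zero. The exceptional tables thus meet each line in the direction $y_i$ in a null set. They form a measurable set, being the projection of a $\sigma$-compact set of pairs $(\rho,\mathbf W)$. Fubini's theorem completes the proof. ∎

Theorem 2 is the case of Lemma 3 with no clamping. From now on, fix a table for which Lemma 3 holds.

**Lemma 4.** For each $\delta>0$ there is an $\epsilon>0$ with the following property. Whenever $v(\mathbf W)\ge\delta$ and $|\nabla J(\mathbf W)|\le\epsilon$, the matrix $H(\mathbf W)$ has a unit eigenvector $\mathbf d$ with eigenvalue at least $\epsilon$, such that $|\mathbf d\cdot\nabla G_\omega(\mathbf W)|\ge\epsilon$ for some $\omega$.

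*Proof.* Suppose the property fails at $\mathbf W_k$ for $\epsilon=1/k$. Let $\mathbf d_k$ be a unit eigenvector for the largest eigenvalue of $H(\mathbf W_k)$. Pass to a subsequence along which $\mathbf d_k\to\mathbf d$ and each sum $\mathbf w_k^j\cdot\mathbf x$, for $\mathbf x\in X_j$, converges in $[-\infty,\infty]$.

Clamp unit $j$ to 0 or 1 on the patterns for which the limit is $-\infty$ or $+\infty$, respectively. The finite limits are all realized by a single finite $\mathbf W^*$, because the range of a linear map is closed. The derivatives of a smooth squashing function vanish at $\pm\infty$, since the function has limits there and its derivatives are bounded. Therefore $G_\omega$, $J$, $v$, and their derivatives at $\mathbf W_k$ converge to those of the clamped version at $\mathbf W^*$.

In the clamped version, $\mathbf W^*$ is stationary and has $v\ge\delta$. Lemma 3 gives $\mathbf d^{\mathrm T}H\mathbf d>0$. For large $k$ the failure must therefore lie in the last condition, and so $\mathbf d\cdot\nabla G_\omega(\mathbf W^*)=0$ for all $\omega$.

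Consider an unclamped pattern $\mathbf x\in X_j$ having positive probability at $\mathbf W^*$. The firing probability $f_j(\mathbf w^j\cdot\mathbf x)$ is a ratio of sums of the $G_\omega$, so its derivative along $\mathbf d$ is zero. Thus either $\mathbf d^j\cdot\mathbf x=0$ or $f_j'=0$ at this pattern. In the latter case $f_j''=0$ as well, since $f_j'\ge0$. Either way, moving to $\mathbf W^*+\tau\mathbf d$ changes the firing probability by $O(|\tau|^3)$.

Run the clamped network at $\mathbf W^*$ and at $\mathbf W^*+\tau\mathbf d$ with the same input and thresholds. Considering the first unit at which the two runs differ shows that they differ with probability $O(|\tau|^3)$. Hence $J$ changes by $O(|\tau|^3)$, contradicting $\mathbf d^{\mathrm T}H\mathbf d>0$. ∎

### B.2. Results for REINFORCE

Write (2) as $\Delta\mathbf W=\alpha\xi$, where $\xi=(r-b)\nabla G_\omega/G_\omega$ and $\omega$ is the configuration that occurs. In Fact 3 and Lemma 5, expectations are conditional on the earlier trials.

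**Fact 3.** $|\nabla G_\omega|^2\le CG_\omega$, $E\{\xi\}=\nabla J$, and $E\{|\xi|^2\}\le C$.

*Proof.* The first inequality holds for any nonnegative function with bounded Hessian, by Taylor's formula along the negative gradient. It implies the third. It also shows that $\nabla G_\omega=0$ when $G_\omega=0$. Hence $E\{\xi\}=\sum_\omega(\rho-b)\nabla G_\omega=\nabla J$, as in Williams's Theorem 1. ∎

**Lemma 5.** For each $\delta>0$ there are a constant $K$ and a bounded vector field $\mathbf u(\mathbf W)$ such that the function $L_\alpha=KJ+\sqrt{\alpha+|\mathbf u|^2}$ satisfies, for a step with any rate $\alpha\in(0,1]$,

$$E\{\Delta L_\alpha\}\ge c\,\alpha^{3/2}\,1\{v(\mathbf W)\ge\delta\}-C\alpha^2.$$

*Proof.* Take $\epsilon$ from Lemma 4. Choose $\phi\in C_c^\infty((\epsilon/2,\infty))$ equal to 1 on $[\epsilon,\epsilon+\sup\|H\|]$, and put

$$\mathbf u=\phi(H)\nabla J.$$

The matrix function $\phi(M)=\int\hat\phi(\tau)e^{i\tau M}d\tau$ has bounded derivatives on the symmetric matrices, so $\mathbf u$ and its derivatives are bounded. Thus

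$$\Delta\mathbf u=\alpha\,(D\mathbf u)\xi+O(\alpha^2|\xi|^2),\qquad(D\mathbf u)\zeta=\phi(H)H\zeta+O(|\nabla J|\,|\zeta|)\tag{10}$$

for every vector $\zeta$. Take expectations in the first formula and use the second with $\zeta=\nabla J$. This gives

$$E\{\Delta\mathbf u\}=\alpha H\mathbf u+O(\alpha|\nabla J|^2+\alpha^2).$$

By the choice of $\phi$, we also have $\mathbf u^{\mathrm T}H\mathbf u\ge\epsilon|\mathbf u|^2/2$.

Let $h=\sqrt{\alpha+|\mathbf u|^2}$. As a function of $\mathbf u$, it has gradient $\mathbf u/h$, of length at most 1, and Hessian at least $\alpha h^{-3}I$. Taylor's formula gives

$$\Delta h\ge\frac{\mathbf u\cdot\Delta\mathbf u}{h}+\frac{\alpha|\Delta\mathbf u|^2}{2(h+|\Delta\mathbf u|)^3}.$$

Moreover, $E\{\Delta J\}\ge\alpha|\nabla J|^2-C\alpha^2$. For $K$ sufficiently large these estimates combine to give

$$E\{\Delta L_\alpha\}\ge\alpha|\nabla J|^2+\frac{\epsilon\alpha|\mathbf u|^2}{2h}+E\left\{\frac{\alpha|\Delta\mathbf u|^2}{2(h+|\Delta\mathbf u|)^3}\right\}-C\alpha^2.\tag{11}$$

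The first three terms on the right are nonnegative. It remains to show that one of them is at least $c\alpha^{3/2}$ when $v\ge\delta$.

Let $\epsilon_1\le\epsilon$ be a small constant, to be chosen below. We may assume $\alpha\le\epsilon_1$, since for larger rates $\alpha^{3/2}$ is absorbed into $C\alpha^2$. If $|\nabla J|\ge\epsilon_1$, the first term suffices. If $|\mathbf u|^2\ge\alpha$, then $|\mathbf u|^2/h\ge\sqrt{\alpha/2}$, and the second term suffices.

In the remaining case $h\le\sqrt{2\alpha}$, and Lemma 4 supplies $\mathbf d$ and $\omega$. Fact 3 gives $G_\omega\ge c$. By (3), with probability at least $c$ this configuration occurs and $|r-b|\ge\sqrt{\beta/2}$. On that event $|\xi|\le C$ and

$$|\phi(H)H\xi|\ge\epsilon\,|\mathbf d\cdot\xi|\ge\epsilon^2\sqrt{\beta/2}.$$

None of these constants depends on $\epsilon_1$. If $\epsilon_1$ is small enough, (10) therefore gives $c\alpha\le|\Delta\mathbf u|\le C\alpha$ on the event. The third term of (11) is then at least $c\alpha^3/\alpha^{3/2}=c\alpha^{3/2}$. ∎

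*Proof of Theorem 3.* (a) The functions $L_\alpha$ are uniformly bounded. Replacing $\alpha_t$ by $\alpha_{t+1}$ lowers $L_\alpha$ by at most $\sqrt{\alpha_t}-\sqrt{\alpha_{t+1}}$, and these losses total at most 1. Taking expectations in Lemma 5 and summing over $t\le T$ gives (4).

(b) Theorem 1(b) supplies a finite task having a false trap with $v>0$, and this persists on an open set of tables. Fix one of them, with trap $\mathbf W^*$, and write $D=|\mathbf W-\mathbf W^*|^2$. Choose a ball about $\mathbf W^*$, of radius $\eta$, on which $v\ge c$ and $(\mathbf W-\mathbf W^*)\cdot\nabla J\le-cD$.

Inside the ball, Fact 3 gives $E\{\Delta D\}\le C\alpha_t^2$. Stop the process when it first leaves. Markov's inequality then bounds the probability of leaving by $(D_1+C\sum_t\alpha_t^2)/\eta^2$.

If $0<f<1$, then $\xi$ is bounded on the ball. We have $\Delta D/\alpha=2(\mathbf W-\mathbf W^*)\cdot\xi+\alpha|\xi|^2$, so Hoeffding's lemma gives, for a sufficiently small fixed $\theta>0$,

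$$E\{e^{\theta\Delta D/\alpha}\}\le\exp(-2c\theta D+C\theta^2D+C\theta\alpha)\le\exp(-c\theta D+C\theta\alpha).$$

The right side is at most 1 unless $D\le C\alpha/c$, and in that case $Z=e^{\theta D/\alpha}$ is bounded. Hence $E\{\Delta Z\}\le C$ throughout the ball. The probability of leaving by trial $T$ is therefore at most $(e^{\theta\eta^2/4\alpha}+CT)\,e^{-\theta\eta^2/\alpha}$. For $T=e^{\theta\eta^2/2\alpha}$ this tends to zero with $\alpha$. ∎

## Appendix C

This appendix proves the two propositions of Section 5.

*Proof of Proposition 1.* Let $\mathbf m$ and $V$ be the mean and covariance of $\mathbf T$ at $\theta$. Then

$$\nabla g=(\mathbf T-\mathbf m)g,\qquad\nabla^2g=[(\mathbf T-\mathbf m)(\mathbf T-\mathbf m)^{\mathrm T}-V]g.$$

By Fact 1, no bounded reinforcement function has a trap at $\theta$ exactly when

$$(\mathbf T-\mathbf m)^{\mathrm T}A(\mathbf T-\mathbf m)-\operatorname{tr}(AV)+\mathbf l\cdot(\mathbf T-\mathbf m)=0$$

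with probability 1, for some nonzero positive semidefinite $A$ and some $\mathbf l$. This relation has the form (6). Conversely, expanding (6) about $\mathbf m$ and subtracting its expectation gives a relation of this form. ∎

*Proof of Proposition 2.* Suppose some setting with $w_1'\ne0$ is never a trap, and take $A$ and $\mathbf l$ from Fact 1. The reinforcement function can be chosen separately for each input. Writing $\lambda=\ln\sigma$, we find that for each of the five inputs the normal density $g$ satisfies

$$a_{11}g_{\mu\mu}+2a_{12}g_{\mu\lambda}+a_{22}g_{\lambda\lambda}+l_1g_\mu+l_2g_\lambda=0$$

identically in $y$. Here the $a_{jk}(x)$ are the quadratic forms in $(1,x)$ given by the $2\times2$ blocks of $A$, and $l_1,l_2$ are affine in $x$.

After division by $g$, the five derivatives are polynomials in $y$ of degrees 2, 3, 4, 1, and 2. Thus $a_{22}=a_{12}=0$ at each input. Since $g_\lambda=\sigma^2g_{\mu\mu}$, we also obtain

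$$a_{11}(x)+l_2(x)e^{2w_0'+2w_1'x}=0$$

at five points. If $l_2\not\equiv0$, the third derivative of the left side has at most one zero, so by Rolle's theorem the left side has at most four. Therefore $l_2\equiv0$ and $a_{11}\equiv0$. Both diagonal blocks of the positive semidefinite matrix $A$ vanish, so $A=0$, a contradiction. ∎

## References

Auer, P., Herbster, M., & Warmuth, M.K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems*, 8.

Babaud, J., Witkin, A.P., Baudin, M., & Duda, R.O. (1986). Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 8, 26–33.

Baldi, P., Casadio Tarabusi, E., Figà-Talamanca, A., & Yor, M. (2001). Non-symmetric hitting distributions on the hyperbolic half-plane and subordinated perpetuities. *Revista Matemática Iberoamericana*, 17, 587–605.

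Chen, M., Gummadi, R., Harris, C., & Schuurmans, D. (2019). Surrogate objectives for batch policy optimization in one-step decision making. *Advances in Neural Information Processing Systems*, 32.

Chou, P.-W., Maturana, D., & Scherer, S. (2017). Improving stochastic policy gradients in continuous control with deep reinforcement learning using the beta distribution. *Proceedings of the 34th International Conference on Machine Learning*.

Daneshmand, H., Kohler, J., Lucchi, A., & Hofmann, T. (2018). Escaping saddles with stochastic gradients. *Proceedings of the 35th International Conference on Machine Learning*.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*, 39–79.

Ge, R., Huang, F., Jin, C., & Yuan, Y. (2015). Escaping from saddle points: Online stochastic gradient for tensor decomposition. *Proceedings of the 28th Conference on Learning Theory*.

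Haley, D.C. (1952). *Estimation of the dosage mortality relationship when the dose is subject to error.* (Technical Report 15). Stanford University, Applied Mathematics and Statistics Laboratory.

Lin, M.Q., Mei, J., Aghaei, M., Lu, M., Dai, B., Agarwal, A., Schuurmans, D., Szepesvári, C., & Vaswani, S. (2025). *Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits.* arXiv:2505.03155.

Lindeberg, T. (1990). Scale-space for discrete signals. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 12, 234–254.

Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A., Szepesvári, C., & Schuurmans, D. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *Advances in Neural Information Processing Systems*, 37.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 698–712.

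Phansalkar, V.V. & Thathachar, M.A.L. (1995). Local and global optimization algorithms for generalized learning automata. *Neural Computation*, 7, 950–973.

Protter, M.H. & Weinberger, H.F. (1967). *Maximum principles in differential equations.* Englewood Cliffs, NJ: Prentice-Hall.

Wang, T., Herbert, S., & Gao, S. (2024). Mollification effects of policy gradient methods. *Proceedings of the 41st International Conference on Machine Learning*. arXiv:2405.17832.

Williams, R.J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 229–256.

Wong, E. (1964). The construction of a class of stationary Markoff processes. *Proceedings of Symposia in Applied Mathematics*, 16, 264–276.
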